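\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dvg}{\operatorname{div}_{\pi}}

\begin{document}

\begin{center}
{\bf\LARGE Sharp Time-Uniform Generalization Error Bounds\\[4pt] for Noisy, Iterative Algorithms}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.1in}
\end{center}

\begin{abstract}
The mutual information $I(S;W)$ between a training set $S$ and the output $W$ of a learning algorithm controls the generalization error. For noisy, iterative algorithms, Pensia, Jog, and Loh (2018) bounded this information by a sum over the iterations. For stochastic gradient Langevin dynamics (SGLD), that sum grows like the total stepsize $\sum_t\eta_t$. We show that for the last iterate of SGLD with weight decay, on a smooth, bounded, non-convex objective, only $\sum_t\eta_t^2$ matters. Let $\kappa\ge1$ be the inverse temperature times the range of the objective, and let $n$ be the sample size. For suitably scaled square-summable stepsizes, we prove that $I(S;W_T)=O(\min\{\kappa,\kappa^3/n\})$ for every $T$, so the generalization error is $O(\kappa^{3/2}/n)$ throughout training. Earlier time-uniform bounds either decay like $n^{-1/2}$ or contain mixing constants that can be exponential in $\kappa$, even in continuous time. We also give a matching lower bound for all $n$ and all large $\kappa$. The analysis allows mini-batches, non-uniform sampling, and inexact gradients.
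\end{abstract}

\section{Introduction}

Learning algorithms typically minimize an empirical risk by making many passes over the same training set. Each pass is another opportunity to fit accidental features of the sample, so one would like to know how the gap between the empirical risk and the true risk depends on the length of training. Russo and Zou~\cite{RusZou16} and Xu and Raginsky~\cite{XuRag17} showed that this gap is at most of order $\sqrt{I(S;W)/n}$. Pensia, Jog, and Loh~\cite{PenEtal18} then bounded $I(S;W)$ for algorithms that add Gaussian noise to bounded updates, by charging each iteration the capacity of a Gaussian channel. For stochastic gradient Langevin dynamics (SGLD), the total charge is proportional to $\sum_t \eta_t$. The usual stepsize conditions for SGLD are $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$~\cite{WelTeh11}, so this bound diverges.

In this paper, we replace the divergent sum by the convergent one, and at the same time gain a factor of $1/n$. We study the last iterate of SGLD with weight decay on a smooth, bounded objective, with no convexity or mixing assumption. Apart from a discretization term proportional to $\sum_t\eta_t^2$, our bound depends only on $n$ and on the product $\kappa$ of the inverse temperature and the range of the objective. When the discretization term is bounded, the worst-case mutual information is of order
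\begin{equation*}
\min\{\kappa,\ \kappa^3/n\},
\end{equation*}
and we prove both the upper and the lower bound. Our class of algorithms is narrower than that of~\cite{PenEtal18}. Some restriction is needed, since the full path of iterates continues to accumulate information (Remark~\ref{RemScope}).

The bound of~\cite{PenEtal18} has been improved in two directions. The first concerns the dependence on the data. Mou et al.~\cite{MouEtal18} and Li et al.~\cite{LiEtal20} bound the generalization error of SGLD by a multiple of $(\sum_t\eta_t)^{1/2}/n$, and information-theoretic refinements appear in~\cite{BuEtal20,NegEtal19,HagEtal20}. These bounds still contain a sum over iterations that is of first order in the stepsizes. The second direction is uniformity in time. Mou et al.~\cite{MouEtal18} obtain a time-uniform bound of order $n^{-1/2}$ under weight decay. Farghly and Rebeschini~\cite{FarReb21}, Futami and Fujisawa~\cite{FutFuj23}, Dadi and Cevher~\cite{DadCev25}, and Dupuis et al.~\cite{DupEtal25} use contraction or log-Sobolev inequalities. Such arguments can treat unbounded objectives and a fixed stepsize at arbitrarily large times, which ours does not, but for non-convex objectives the constants are in general exponential in the inverse temperature.

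The two results closest to ours concern the continuous-time Langevin diffusion with the same weight decay and initialization that we use. Li et al.~\cite{LiEtal20} prove a time-uniform generalization bound of order $e^{\Theta(\kappa)}/n$. Harel et al.~\cite{HarEtal25} avoid mixing altogether and obtain $I(S;W)\le\kappa$, and hence a bound of order $\sqrt{\kappa/n}$. To our knowledge, no time-uniform bound of order $\mathrm{poly}(\kappa)/n$ on the generalization error was known, either for the diffusion or for SGLD. We obtain one by showing that the law of the last iterate responds to a change in the objective in proportion to the \emph{supremum norm} of that change, however long the algorithm runs. The main tool is the forward--backward martingale decomposition of Lyons and Zheng~\cite{LyoZhe88}.

Section~\ref{SecSetting} describes the algorithms and our assumptions. Section~\ref{SecMain} contains the bound on mutual information and the resulting generalization bounds. Section~\ref{SecExamples} applies them to SGLD and the Langevin diffusion, and states the matching lower bound. Section~\ref{SecConclusion} lists some open questions, and the supporting lemmas are proved in the Appendix.

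\section{Problem setting}
\label{SecSetting}

We write $|\cdot|$ for the Euclidean norm, $\|X\|_r=(\E|X|^r)^{1/r}$, and $\log_+=\max\{\log,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $C_r$ may also depend on $r$. We use the same symbol for a distribution on $\real^d$ and its density.

\subsection{Preliminaries}

The training set $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution $\mu$ on an instance space $\cZ$. For a loss $\ell:\real^d\times\cZ\to\real$, the risk and the empirical risk are
\begin{equation*}
L_\mu(w):=\E_{Z\sim\mu}[\ell(w,Z)],\qquad L_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).
\end{equation*}
An algorithm with output $W\sim\PP_{W|S}$ has generalization error
\begin{equation*}
\gen(\mu,\PP_{W|S}):=\E[L_\mu(W)-L_S(W)].
\end{equation*}

\subsection{Generalization error bounds}

The loss enters our results only through the following condition.

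\begin{assumption}
\label{AssLoss}
For every $w$, the variable $\ell(w,Z)$ with $Z\sim\mu$ is $R$-sub-Gaussian; that is, $\E\exp\big(x(\ell(w,Z)-L_\mu(w))\big)\le\exp(x^2R^2/2)$ for all $x\in\real$.
\end{assumption}

\begin{lemma}[Theorems 1 and 3 of Xu and Raginsky~\cite{XuRag17}]
\label{LemXuRag}
Suppose Assumption~\ref{AssLoss} holds and $I(S;W)\le\epsilon$. Then $|\gen(\mu,\PP_{W|S})|\le\sqrt{2R^2\epsilon/n}$. Moreover, for $0<\alpha\le1$, with probability at least $1-\alpha$,
\begin{equation*}
|L_\mu(W)-L_S(W)|\le\sqrt{\frac{8R^2}{n}\Big(\frac{\epsilon}{\alpha}+\log\frac2\alpha\Big)}.
\end{equation*}
\end{lemma}

\subsection{Class of learning algorithms}

Fix an inverse temperature $\beta>0$ and a weight decay parameter $\lambda>0$. As in~\cite{MouEtal18,LiEtal20,HarEtal25}, the initialization matches the weight decay: $W_0\sim\nu:=N(0,(\lambda\beta)^{-1}I_d)$. The iterates are
\begin{equation}
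\label{EqnUpdate}
W_t=(1-\lambda\eta_t)W_{t-1}-\eta_t\sum_{j=1}^nA_{t,j}F_t(W_{t-1},z_j)+\xi_t,\qquad \xi_t\sim N\Big(0,\frac{2\eta_t}{\beta}I_d\Big),
\end{equation}
for $1\le t\le T$, where the random vector $A_t$ describes the batch used at step $t$. The output is $W_T$.

\begin{assumption}
\label{AssUpdate}
There is an objective $f:\real^d\times\cZ\to[0,f_{\max}]$ whose gradient in $w$ is $M$-Lipschitz, such that for all $w$, $z$, and $t$,
\begin{equation*}
|F_t(w,z)|\le L,\qquad|\nabla f(w,z)|\le L,\qquad|F_t(w,z)-\nabla f(w,z)|\le\delta_t.
\end{equation*}
\end{assumption}

\begin{assumption}
\label{AssSamp}
The variables $S,W_0,A_1,\xi_1,\dots,A_T,\xi_T$ are independent. Each $A_t$ has nonnegative entries summing to one, and $\E[A_{t,j}]=\omega_j$ does not depend on $t$.
\end{assumption}

\begin{assumption}
\label{AssStep}
The sequences $(\eta_t)$ and $(\delta_t)$ are nonincreasing, and $0<\eta_t\le\min\{1/\lambda,\,1/(\beta L^2)\}$.
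\end{assumption}

Ordinary SGLD has $F_t=\nabla f$ and $\delta_t=0$. The objective $f$ may be the loss $\ell$ or any surrogate. We put $\bar\omega:=\max_j\omega_j$, so that $\bar\omega=1/n$ for uniformly sampled batches of any size. Our bounds involve two further quantities:
\begin{equation}
\label{EqnParams}
\kappa:=\beta f_{\max},\qquad
\Delta:=\big((M+\lambda)^2d+\beta^2L^4\big)\sum_{t=1}^T\eta_t^2+\beta\sum_{t=1}^T\eta_t\delta_t^2.
\end{equation}
For comparison, the bound in Theorem~1 of~\cite{PenEtal18} reads
\begin{equation}
\label{EqnPJL}
I(S;W_T)\le\sum_{t=1}^T\frac d2\log\Big(1+\frac{\beta L^2\eta_t}{2d}\Big),
\end{equation}
and under Assumption~\ref{AssStep} its right-hand side is of order $\beta L^2\sum_t\eta_t$.

\begin{remark}
\label{RemScope}
The bound~\eqref{EqnPJL} holds for any function of the whole path, and also for data-dependent sampling. A time-uniform bound of order $1/n$ is impossible in that generality. For example, take $f(w,z)=(1+z\sin w)/2$ with $z$ uniform on $\{\pm1\}$. When $\sum_t\eta_t=\infty$, a long path reveals its own drift, and hence the sample mean, whose entropy is about $\frac12\log n$. Likewise, a sampler that always selects a point of the majority sign leaks an amount of information that does not decay with $n$.
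\end{remark}

\section{Main results}
\label{SecMain}

We first bound $I(S;W_T)$ for the algorithms~\eqref{EqnUpdate}, and then apply Lemma~\ref{LemXuRag}.

\subsection{Bound on mutual information}

\begin{theorem}
\label{ThmMain}
Under Assumptions~\ref{AssUpdate}--\ref{AssStep},
\begin{equation*}
I(S;W_T)\le C\,(1+\kappa+\Delta)\,\min\big\{1,\ \bar\omega\,(1+\kappa)^2(1+\Delta)^2\big\},
\end{equation*}
where $C$ is an absolute constant. In particular, if the sampling is uniform, $\kappa\ge1$, and $\Delta\le1$, then
\begin{equation*}
I(S;W_T)\le C\min\Big\{\kappa,\ \frac{\kappa^3}{n}\Big\}.
\end{equation*}
\end{theorem}

\begin{proof}
We begin with two reductions. First, replace $W_t$ by $\sqrt\beta\,W_t$, $f(w,z)$ by $\beta f(w/\sqrt\beta,z)$, and $F_t(w,z)$ by $\sqrt\beta F_t(w/\sqrt\beta,z)$. This leaves $\kappa$, $\Delta$, and the mutual information unchanged, so we may assume $\beta=1$. Second, convolve $f(\cdot,z)$ with $N(0,\varepsilon^2I_d)$ while keeping $F_t$ fixed. This does not change the algorithm, and Assumption~\ref{AssUpdate} continues to hold with $\delta_t+M\varepsilon\sqrt d$ in place of $\delta_t$. Letting $\varepsilon\to0$ at the end, we may assume that $f(\cdot,z)$ lies in the class $C_b^\infty$ of bounded smooth functions with bounded derivatives of every order.

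Put
\begin{equation*}
D:=1+\kappa+\Delta,\qquad K:=(1+\kappa)(1+\Delta)\ge D.
\end{equation*}
Let $p_T$ be the law of $W_T$ given $S$. Lemma~\ref{LemEntropy} in the Appendix gives
\begin{equation}
\label{EqnEnt}
\|\log_+(p_T/\nu)\|_{L^2(p_T)}\le CD.
\end{equation}
Hence $I(S;W_T)\le\E\,\KL(p_T\|\nu)\le CD$, which is the first term of the minimum.

For the second term, fix an index $i$ and a point $z'\in\cZ$. For $\theta\in[0,1]$, let $p_T^\theta$ be the law of the output when $F_t(\cdot,z_i)$ is replaced by $(1-\theta)F_t(\cdot,z_i)+\theta F_t(\cdot,z')$ at every step. Then $p_T^0=p_T$, while $p_T^1$ does not depend on $z_i$. Our main estimate, Lemma~\ref{LemScore}, states that
\begin{equation}
\label{EqnScore}
\|\partial_\theta\log p_T^\theta\|_{L^8(p_T^\theta)}\le\epsilon_i:=C_*\,\omega_iK\sqrt D\qquad\text{for all }\theta\in[0,1],
\end{equation}
with an absolute constant $C_*$. We may assume $\bar\omega K^2\le1/(2C_*)$, since otherwise the bound $CD$ already proves the theorem. Then $\epsilon_i\sqrt D\le1/2$. By \eqref{EqnEnt}, \eqref{EqnScore}, and Lemma~\ref{LemKL},
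\begin{equation*}
\KL\big(p_T\,\big\|\,(1-\epsilon_i^2)p_T^1+\epsilon_i^2\nu\big)\le C\epsilon_i^2(1+\epsilon_i^2D)\le C\epsilon_i^2.
\end{equation*}
The second argument depends only on $S^{-i}:=(z_j)_{j\ne i}$, so $I(z_i;W_T\mid S^{-i})\le C\epsilon_i^2$. Finally, as in~\cite{RagEtal16}, the chain rule and the independence of the data give
\begin{equation*}
I(S;W_T)\le\sum_{i=1}^nI(z_i;W_T\mid S^{-i})\le CK^2D\sum_{i=1}^n\omega_i^2\le CK^2D\,\bar\omega.\qedhere
\end{equation*}
\end{proof}

The idea behind~\eqref{EqnScore} is as follows. Changing one data point changes the empirical objective by a function $h$ with $\|h\|_\infty\le\omega_i\kappa$. A step-by-step analysis pays for $|\nabla h|^2$ at every iteration. We instead integrate by parts, so that only $\|h\|_\infty$ appears. This leaves two terms. One is controlled by the relative entropy of the starting law with respect to the Gibbs distribution, which is $O(D)$ and does not depend on the running time. The other describes a local change in the speed of the dynamics. It is bounded because, after time $s$, the law of a Langevin diffusion moves at speed $O(\sqrt D/s)$.

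\subsection{Consequences}

In this subsection, we suppose that Assumptions~\ref{AssLoss}--\ref{AssStep} hold and that the sampling is uniform. Combining Theorem~\ref{ThmMain} with Lemma~\ref{LemXuRag} yields two corollaries.

\begin{corollary}[Bound in expectation]
\label{CorExpect}
We have
\begin{equation*}
|\gen(\mu,\PP_{W_T|S})|\le CR\sqrt{1+\kappa+\Delta}\;\min\Big\{\frac1{\sqrt n},\ \frac{(1+\kappa)(1+\Delta)}{n}\Big\}.
\end{equation*}
\end{corollary}

\begin{corollary}[High-probability bound]
For $0<\alpha\le1$, with probability at least $1-\alpha$ over $S$ and $W_T$,
\begin{equation*}
|L_\mu(W_T)-L_S(W_T)|\le R\sqrt{\frac{8\log(2/\alpha)}{n}}+\frac{CR\,(1+\kappa)^{3/2}(1+\Delta)^{3/2}}{n\sqrt\alpha}.
\end{equation*}
\end{corollary}

The same bounds hold for an iterate $W_J$ whose index $J\le T$ is chosen independently at random, because $I(S;W_J)\le I(S;W_J\mid J)$.

\section{Examples}
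\label{SecExamples}

We now evaluate the bounds for specific algorithms. Throughout this section, the sampling is uniform and $\kappa\ge1$.

\subsection{SGLD}

Let $F_t=\nabla f$, and put $\eta_*:=\big((M+\lambda)\sqrt d+\beta L^2\big)^{-1}$. Welling and Teh~\cite{WelTeh11} recommend stepsizes that decay like $t^{-\gamma}$ with $\gamma\in(1/2,1]$. If $\eta_t=\eta_1t^{-\gamma}$ and $\eta_1\le\eta_*$, then $\Delta\le2\gamma/(2\gamma-1)$ for every $T$. Therefore
\begin{equation*}
\sup_{T\ge1}I(S;W_T)\le C_\gamma\min\Big\{\kappa,\frac{\kappa^3}{n}\Big\},\qquad
\sup_{T\ge1}|\gen(\mu,\PP_{W_T|S})|\le C_\gamma R\min\Big\{\sqrt{\frac\kappa n},\frac{\kappa^{3/2}}{n}\Big\},
\end{equation*}
where $C_\gamma$ depends only on $\gamma$. For these schedules, the bound~\eqref{EqnPJL} grows like $T^{1-\gamma}$, or like $\log T$ in the case $\gamma=1$ treated in~\cite{PenEtal18}. For a fixed horizon $T$, the constant stepsize $\eta_t=\eta_*/\sqrt T$ gives $\Delta\le1$, whereas \eqref{EqnPJL} grows like $\sqrt T$.

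Table~\ref{TabCompare} compares the resulting generalization bounds. Ours improves on the second row once $\beta L^2\sum_t\eta_t\gg\kappa^3$, and on the fifth row once $n\gg\kappa^2$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Source & Order of the bound & Uniform in time & Dynamics\\
\hline
Pensia et al.~\cite{PenEtal18} & $L\sqrt{\beta\tau/n}$ & no & discrete\\
Mou et al.~\cite{MouEtal18}, Li et al.~\cite{LiEtal20} & $L\sqrt{\beta\tau}/n$ & no & both\\
Mou et al.~\cite{MouEtal18} & $L\sqrt{\beta/(\lambda n)}$ & yes & both\\
Li et al.~\cite{LiEtal20} & $e^{\Theta(\kappa)}L\sqrt{\beta/\lambda}\,/n$ & yes & continuous\\
Harel et al.~\cite{HarEtal25} & $\sqrt{\kappa/n}$ & yes & continuous\\
This paper, for $\Delta=O(1)$ & $\min\{\sqrt{\kappa/n},\,\kappa^{3/2}/n\}$ & yes & both\\
\hline
\end{tabular}
\caption{Worst-case generalization bounds for a loss with values in $[0,1]$. Here $\tau=\sum_t\eta_t$, and logarithmic terms in the earlier bounds are omitted.}
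\label{TabCompare}
\end{table}

\subsection{Inexact gradients}

Rounded or finite-difference gradients need not be the gradient of any function. Theorem~\ref{ThmMain} charges only their error at first order in the stepsize: the sum $\beta L^2\sum_t\eta_t$ in~\eqref{EqnPJL} becomes $\beta\sum_t\eta_t\delta_t^2$ in~\eqref{EqnParams}. For instance, accuracy $\delta_t=L^2\sqrt{\beta\eta_t}$ at most doubles $\Delta$, so the bounds of the previous subsection remain valid.

\subsection{Langevin diffusion}

Consider the diffusion
\begin{equation*}
dX_s=-\Big(\lambda X_s+\frac1n\sum_{j=1}^n\nabla f(X_s,z_j)\Big)ds+\sqrt{2/\beta}\,dB_s,\qquad X_0\sim\nu.
\end{equation*}
Fix $\tau>0$, and run SGLD with $\eta_t=\tau/T$. As $T\to\infty$, we have $\Delta\to0$, and $(S,W_T)$ converges to $(S,X_\tau)$ in total variation by Lemma~\ref{LemGirsanov}. Mutual information is lower semicontinuous, so
\begin{equation*}
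\sup_{\tau\ge0}I(S;X_\tau)\le C\min\{\kappa,\kappa^3/n\}.
\end{equation*}
This bound does not involve $d$, $L$, $M$, or $\lambda$. The first term of the minimum is due to Harel et al.~\cite{HarEtal25}, and the second is new.

\subsection{A worst-case example}

The dependence of Theorem~\ref{ThmMain} and Corollary~\ref{CorExpect} on $\kappa$ and $n$ cannot be improved.

\begin{theorem}
\label{ThmLower}
There are absolute constants $c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and $n\ge1$, there is an instance of SGLD with uniform sampling that satisfies Assumptions~\ref{AssLoss}--\ref{AssStep} with $R=1$, $\delta_t=0$, $\beta f_{\max}=\kappa$, and $\Delta\le1$, and for which
\begin{equation*}
\gen(\mu,\PP_{W_T|S})\ge c\min\Big\{\sqrt{\frac\kappa n},\frac{\kappa^{3/2}}n\Big\},\qquad I(S;W_T)\ge c\min\Big\{\kappa,\frac{\kappa^3}n\Big\}.
\end{equation*}
\end{theorem}

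The proof is in Appendix~\ref{AppLower}; in the example, $\ell$ differs from $f$. The data determine the heights of many closely spaced barriers, and hence the speed at which the iterate descends a fixed slope. Its position partway down then reveals the data.

For comparison, changing one data point changes the log-density of the Gibbs distribution by at most $2\kappa/n$, so a Gibbs sample carries only $O(\kappa^2/n)$ information. Thus, for large $n$, the worst case during training exceeds the worst case at equilibrium by a factor of order at least $\kappa$.

\section{Conclusion}
\label{SecConclusion}

For SGLD with weight decay and small square-summable stepsizes, the worst-case information in the last iterate is of order $\min\{\kappa,\kappa^3/n\}$, regardless of the running time and the mixing time. Several questions remain. We do not claim that the dependence on $\Delta$ is optimal. In particular, our bound diverges for a fixed stepsize as $T\to\infty$, and we do not know whether a bound of order $\mathrm{poly}(\kappa)/n$ holds in that regime. The dimension and the smoothness enter only through the comparison with the diffusion, and a direct discrete argument might remove them. Finally, the proof uses reversibility and a bounded objective, so it does not cover the momentum methods treated in~\cite{PenEtal18} or unbounded dissipative objectives.

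\appendix

\section{Proofs of supporting lemmas to Theorem~\ref{ThmMain}}

As in the proof of Theorem~\ref{ThmMain}, we take $\beta=1$ and $f(\cdot,z)\in C_b^\infty$, and we write $D=1+\kappa+\Delta$. (Lemma~\ref{LemGirsanov} does not use the extra smoothness.) We fix $S$, $i$, $z'$, and $\theta$. From now on, $F_t(\cdot,z_i)$ and $f(\cdot,z_i)$ stand for their interpolations with $F_t(\cdot,z')$ and $f(\cdot,z')$ at the parameter $\theta$, which still satisfy Assumption~\ref{AssUpdate}. The law of $W_t$ is denoted by $p_t$. Put
\begin{equation*}
U:=\sum_j\omega_jf(\cdot,z_j),\qquad V(x):=\frac\lambda2|x|^2+U(x),\qquad\pi\propto e^{-V},\qquad h:=\partial_\theta U.
\end{equation*}
Then $e^{-\kappa}\le\pi/\nu\le e^\kappa$. Moreover, $|h|\le\omega_i\kappa$, $|\nabla h|\le2\omega_iL$, and $\nabla h$ is $2\omega_iM$-Lipschitz.

By \emph{the diffusion} we mean the solution of $dX_s=-\nabla V(X_s)\,ds+\sqrt2\,dB_s$. It is reversible with respect to $\pi$, and we write $\QQ_\pi$ for its stationary law. Its generator is $\cL\varphi=\dvg\nabla\varphi$, where
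\begin{equation*}
\dvg\phi:=\nabla\cdot\phi-\nabla V\cdot\phi.
\end{equation*}
All derivatives of the drift are bounded. Hence the semigroup $Q_s$ preserves $C_b^\infty$, with bounds that are locally uniform in $s$, and $\partial_sQ_s\varphi=\cL Q_s\varphi=Q_s\cL\varphi$ for $\varphi\in C_b^\infty$.

We use two standard facts repeatedly. By the Burkholder--Davis--Gundy (BDG) and Minkowski inequalities, for $r\ge2$, adapted $v$, and martingale differences $d_t$,
\begin{equation}
\label{EqnBDG}
\Big\|\int v_s\cdot dB_s\Big\|_r\le C_r\Big(\int\|v_s\|_r^2\,ds\Big)^{1/2},\qquad\Big\|\sum_td_t\Big\|_r\le C_r\Big(\sum_t\|d_t\|_r^2\Big)^{1/2}.
\end{equation}
By Markov's inequality,
\begin{equation}
\label{EqnLog}
\Xi\ge0\ \text{ and }\ \E\,\Xi\le C\quad\Longrightarrow\quad\|\log_+\Xi\|_r\le C_r.
\end{equation}

\subsection{Comparison with the diffusion}

We compare the algorithm with the diffusion by Girsanov's theorem, following~\cite{Dal17,RagEtal17}. The fact that the sampling noise costs only $\eta_t^2$ per step in such comparisons was exploited in~\cite{DasEtal23}.

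Let $s_t:=\eta_1+\dots+\eta_t$ and $G_t:=\sum_jA_{t,j}F_t(W_{t-1},z_j)$. Write $\xi_t=\sqrt2(B_{s_t}-B_{s_{t-1}})$ for a Brownian motion $B$, and set $X_0:=W_0$. For $s\in(s_{t-1},s_t]$, define
\begin{align*}
X_s&:=W_{t-1}-(s-s_{t-1})(\lambda W_{t-1}+G_t)+\sqrt2\,(B_s-B_{s_{t-1}}),\\
\rho_s&:=\eta_t\big((M+\lambda)^2d+L^4\big)+\delta_t^2.
\end{align*}
Then $X_{s_t}=W_t$, the function $\rho$ is nonincreasing, and $\int_0^{s_T}\rho_s\,ds=\Delta$.

Let $\PP$ be the law of $X$, let $(\cF_s)$ be the filtration generated by $X$, and put $\widehat G_s:=\E[G_t\mid\cF_s]$. By L\'evy's characterization, the process defined by $\sqrt2\,d\widehat B_s=\sqrt2\,dB_s-(G_t-\widehat G_s)\,ds$ is an $(\cF_s)$-Brownian motion, and
\begin{equation}
\label{EqnSDE}
dX_s=-\nabla V(X_s)\,ds+\sqrt2\,(d\widehat B_s+u_s\,ds),\qquad\sqrt2\,u_s:=\lambda(X_s-W_{t-1})+\nabla U(X_s)-\widehat G_s.
\end{equation}
For $s\le s'$, put $\Lambda_{s,s'}:=\exp\big(-\int_s^{s'}u\cdot d\widehat B-\frac12\int_s^{s'}|u|^2\big)$.

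\begin{lemma}
\label{LemGirsanov}
\begin{enumerate}
\item[(a)] For $r\ge2$ and $s\in(s_{t-1},s_t]$, we have $\|X_s-W_{t-1}\|_r\le C\sqrt{rd\eta_t}$ and $\|u_s\|_r\le C\sqrt{r\rho_s}$.
\item[(b)] There is an absolute constant $c_0\in(0,1]$ such that $\int_s^{s'}\rho\le c_0$ implies $\E\Lambda_{s,s'}^k\le2$ for all $|k|\le200$.
\item[(c)] Under $\Lambda_{s,s'}\PP$, the process $X$ on $[s,s']$ is the diffusion, started from the $\PP$-law of $X_s$. Moreover, $\KL(\PP\,\|\,\Lambda_{0,s_T}\PP)\le C\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\lambda\eta_t\le1$, induction on~\eqref{EqnUpdate} shows that $W_t$ is the sum of a vector of norm at most $L/\lambda$ and a centered Gaussian vector with covariance at most $(2/\lambda)I_d$. Using also $\eta_tL^2\le1$, we get
\begin{equation*}
\|X_s-W_{t-1}\|_r\le C\eta_t\sqrt{\lambda rd}+2\eta_tL+C\sqrt{rd\eta_t}\le C\sqrt{rd\eta_t}.
\end{equation*}

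Now condition on $\cF_{s_{t-1}}$, and let $\overline G$ be the conditional mean of $G_t$. Put $\sigma:=s-s_{t-1}$ and $\xi:=\sqrt2(B_s-B_{s_{t-1}})$. By Bayes' rule, $\widehat G_s=m(\xi-\sigma G_t)$, where $m(y)$ is the mean of the law of $G_t$ reweighted by $G\mapsto\exp(-y\cdot G/2-\sigma|G|^2/4)$. The Jacobian of $m$ is $-\frac12$ times a covariance matrix of trace at most $L^2$, so its Frobenius norm is at most $L^2/2$. Thus $|\widehat G_s-m(\xi)|\le\eta_tL^3\le\sqrt{\eta_t}L^2$. The Gaussian Poincar\'e and concentration inequalities give $\|m(\xi)-\E m(\xi)\|_r\le C\sqrt{r\eta_t}L^2$. Since $\widehat G_s$ has mean $\overline G$, we conclude that
\begin{equation*}
\|\widehat G_s-\overline G\|_r\le C\sqrt{r\eta_t}\,L^2.
\end{equation*}
Finally, $|\overline G-\nabla U(W_{t-1})|\le\delta_t$, so $\sqrt2|u_s|\le(M+\lambda)|X_s-W_{t-1}|+\delta_t+|\widehat G_s-\overline G|$. This proves (a).

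(b) By (a), $\|\int_s^{s'}|u|^2\|_r\le Crc_0$ for every integer $r\ge1$. If $c_0$ is small enough, summing the exponential series gives $\E\exp(10^5\int_s^{s'}|u|^2)\le2$. By Cauchy--Schwarz and the supermartingale property of stochastic exponentials,
\begin{equation*}
\E\Lambda_{s,s'}^k\le\Big(\E\exp\Big((2k^2-k)\int_s^{s'}|u|^2\Big)\Big)^{1/2}\le2.
\end{equation*}

(c) By the proof of (b), Novikov's condition holds on each piece of a finite partition of $[s,s']$. Hence $\Lambda_{s,\cdot}$ is a martingale~\cite[Corollary~3.5.14]{KarShr91}. Girsanov's theorem, equation~\eqref{EqnSDE}, and uniqueness in law give the first claim. The relative entropy equals $\frac12\E\int|u|^2$, which is at most $C\Delta$ by (a).
\end{proof}

The next lemma is a discrete-time moment version of the entropy bound of Harel et al.~\cite{HarEtal25}.

\begin{lemma}
\label{LemEntropy}
For all $t\le T$ and $r\ge2$, both $\log_+(p_t/\pi)$ and $\log_+(p_t/\nu)$ have norm at most $C_rD$ in $L^r(p_t)$.
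\end{lemma}

\begin{proof}
By Lemma~\ref{LemGirsanov}(c), the density $\mathcal R:=d\PP/d\QQ_\pi$ equals $(\nu/\pi)(X_0)\,\Lambda_{0,s_T}^{-1}$. Hence
\begin{equation*}
\log\mathcal R\le\kappa+\int u\cdot d\widehat B+\frac12\int|u|^2.
\end{equation*}
Lemma~\ref{LemGirsanov}(a) and~\eqref{EqnBDG} give $\|\log_+\mathcal R\|_r\le C_r(\kappa+\sqrt\Delta+\Delta)\le C_rD$. The variable $(p_t/\pi)(W_t)/\mathcal R$ has mean one under $\PP$, so \eqref{EqnLog} yields the first bound. The second follows from $\pi\le e^\kappa\nu$.
\end{proof}

\subsection{Response to a change in the objective}

Call a block of consecutive steps \emph{short} if the integral of $\rho$ over the corresponding time interval is at most $c_0$. A short block may have arbitrarily long duration. In this subsection, we fix a short block and shift time and the step index so that it occupies $[0,\tau]$. We keep only the path on this interval, which suffices because $u_s$ depends only on the path since the last grid time.

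Let $\QQ:=\Lambda_{0,\tau}\PP$, and denote norms under $\QQ$ by $\|\cdot\|_{r,\QQ}$. By Lemmas~\ref{LemGirsanov} and~\ref{LemEntropy},
\begin{equation}
\label{EqnWarm}
\QQ=v(X_0)\,\QQ_\pi,\qquad\|\log_+v(X_0)\|_{50,\QQ}\le CD,
\end{equation}
where $v$ is the density of $X_0$ with respect to $\pi$. Put $b:=50/49$. The particular exponents below serve only to leave room for H\"older's inequality.

The following lemma combines the Lyons--Zheng decomposition~\cite{LyoZhe88} with the method of mixtures~\cite{delEtal04}. It is related to inequalities in stochastic thermodynamics that bound a response by the entropy production~\cite{DecSas20,VuEtal26}.

\begin{lemma}
\label{LemReversal}
Let $0\le\sigma<\sigma'\le\tau$ and $g,\varphi\in C_b^\infty$, and put $\varphi_s:=Q_{\sigma'-s}\varphi$. Then
\begin{equation}
\label{EqnDiv}
\Big\|\int_\sigma^{\sigma'}\dvg(g\nabla\varphi_s)(X_s)\,ds\Big\|_{100/99,\QQ}\le C\sqrt D\,\|g\|_\infty\|\varphi(X_{\sigma'})\|_{b,\QQ}.
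\end{equation}
Consequently, for every $\cF_\sigma$-measurable variable $Y$,
\begin{equation}
\label{EqnSpeed}
\big|\E_\QQ[Y\,\cL\varphi(X_{\sigma'})]\big|\le\frac{C\sqrt D}{\sigma'-\sigma}\,\|Y\|_{100,\QQ}\,\|\varphi(X_{\sigma'})\|_{b,\QQ}.
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, assume that $\|g\|_\infty=\|\varphi(X_{\sigma'})\|_{b,\QQ}=1$. Put $\phi_s:=g\nabla\varphi_s$ and
\begin{equation*}
J:=\int_\sigma^{\sigma'}\dvg\phi_s(X_s)\,ds,\qquad\mathcal V:=\int_\sigma^{\sigma'}|\phi_s(X_s)|^2\,ds.
\end{equation*}
Under $\QQ$, the process $\varphi_s(X_s)$ is a martingale with quadratic variation $2\int|\nabla\varphi_s(X_s)|^2ds$. The BDG and Doob inequalities therefore give $\|\sqrt{\mathcal V}\|_{b,\QQ}\le C$.

Now work under $\QQ_\pi$. The Stratonovich integral of $\phi$ over $[\sigma,\sigma']$ is
\begin{equation*}
\int\phi_s(X_s)\circ dX_s=\sqrt2\,\mathsf M+J,
\end{equation*}
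where $\mathsf M$ is the terminal value of a continuous martingale that starts at zero and has total quadratic variation $\mathcal V$. The time-reversed path has the same law. Reversing both the path and the time argument of $\phi$ preserves $J$ and $\mathcal V$. It changes the sign of the Stratonovich integral, which is a limit of trapezoidal sums. Hence minus this integral equals $\sqrt2\,\overline{\mathsf M}+J$, where $\overline{\mathsf M}$ has the same description as $\mathsf M$ in the reversed filtration. Adding the two identities gives $J=-(\mathsf M+\overline{\mathsf M})/\sqrt2$. By Cauchy--Schwarz, for every real $x$,
\begin{equation*}
\E_{\QQ_\pi}e^{xJ-x^2\mathcal V}\le\Big(\E_{\QQ_\pi}e^{-\sqrt2x\mathsf M-x^2\mathcal V}\Big)^{1/2}\Big(\E_{\QQ_\pi}e^{-\sqrt2x\overline{\mathsf M}-x^2\mathcal V}\Big)^{1/2}\le1.
\end{equation*}
Averaging over $x\sim N(0,1/2)$ shows that
\begin{equation*}
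\Xi:=\frac{1}{\sqrt{1+\mathcal V}}\exp\Big(\frac{J^2}{4(1+\mathcal V)}\Big)
\end{equation*}
satisfies $\E_{\QQ_\pi}\Xi\le1$, and thus $\E_\QQ[\Xi/v(X_0)]\le1$. Solving for $J$, we find that $\QQ$-almost surely
\begin{equation*}
J^2\le4(1+\mathcal V)\Big[\log_+\frac{\Xi}{v(X_0)}+\log_+v(X_0)+\log\sqrt{1+\mathcal V}\Big].
\end{equation*}
By \eqref{EqnLog} and \eqref{EqnWarm}, the bracket has norm at most $CD$ in $L^{50}(\QQ)$. H\"older's inequality with $\frac{99}{100}=\frac1b+\frac1{100}$ proves~\eqref{EqnDiv}.

For~\eqref{EqnSpeed}, take $g=1$. Since $\cL\varphi_s=Q_{\sigma'-s}\cL\varphi$, the Markov property gives $\E_\QQ[YJ]=(\sigma'-\sigma)\,\E_\QQ[Y\cL\varphi(X_{\sigma'})]$. Now apply H\"older's inequality and~\eqref{EqnDiv}.
\end{proof}

\begin{lemma}
\label{LemResponse}
For $\varphi\in C_b^\infty$, define
\begin{equation*}
\Psi_\tau(\varphi):=-\E_\PP\int_0^\tau(\nabla h\cdot\nabla Q_{\tau-s}\varphi)(X_s)\,ds.
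\end{equation*}
Then $|\Psi_\tau(\varphi)|\le C\sqrt D\,\|h\|_\infty\|\varphi(X_\tau)\|_{16/15}$, where the last norm is under $\PP$.
\end{lemma}

\begin{proof}
By H\"older's inequality and $\|\Lambda_{0,\tau}\|_{24}\le2$, we have $\|\varphi(X_\tau)\|_{b,\QQ}\le C\|\varphi(X_\tau)\|_{16/15}$. It therefore suffices to show that $|\Psi_\tau(\varphi)|\le C\sqrt D$ when $\|h\|_\infty=\|\varphi(X_\tau)\|_{b,\QQ}=1$. Put $\varphi_s:=Q_{\tau-s}\varphi$. By Jensen's inequality, $\|(h\varphi_s)(X_s)\|_{b,\QQ}\le1$ for all $s$.

Let $Y_s:=\Lambda_{0,s}^{-1}$ be the density of $\PP$ with respect to $\QQ$ on $\cF_s$. The identity $\nabla h\cdot\nabla\varphi_s=\dvg(h\nabla\varphi_s)-h\cL\varphi_s$ gives
\begin{equation}
\label{EqnSplit}
\Psi_\tau(\varphi)=-\E_\QQ\Big[Y_\tau\int_0^\tau\dvg(h\nabla\varphi_s)(X_s)\,ds\Big]+\int_0^\tau\E_\QQ\big[Y_s\,(h\cL\varphi_s)(X_s)\big]\,ds.
\end{equation}
Lemma~\ref{LemGirsanov}(b) gives $\|Y_\tau\|_{100,\QQ}\le2$, so the first term is at most $C\sqrt D$ in absolute value by~\eqref{EqnDiv}.

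For the second term, we decompose $Y$ dyadically. Put $\sigma_j:=(1-2^{-j})\tau$ for $j\ge0$, and $\sigma_{-1}:=0$. Then $Y_s=\sum_{j\ge0}Y^j_s$, where
\begin{equation*}
Y_s^0:=1,\qquad Y_s^j:=Y_{s\wedge\sigma_j}-Y_{s\wedge\sigma_{j-1}}\quad(j\ge1).
\end{equation*}
Let $y_j:=\sup_s\|Y_s^j\|_{100,\QQ}$. We have $dY_s=Y_su_s\cdot(d\widehat B_s+u_s\,ds)$, and the last factor is a Brownian increment under $\QQ$. By Lemma~\ref{LemGirsanov} and Cauchy--Schwarz,
\begin{equation*}
\|Y_su_s\|_{100,\QQ}=\big(\E_\PP[Y_s^{99}|u_s|^{100}]\big)^{1/100}\le C\sqrt{\rho_s}.
\end{equation*}
Since $\rho$ is nonincreasing, \eqref{EqnBDG} gives $y_j^2\le C\int_{\sigma_{j-1}}^\tau\rho\le C2^{-j}$ for $j\ge1$. Hence $\sum_{j\ge0}y_j\le C$, and it remains to prove that
\begin{equation}
\label{EqnPiece}
\Big|\int_{\sigma_{j-1}}^\tau\E_\QQ\big[Y^j_s\,(h\cL\varphi_s)(X_s)\big]\,ds\Big|\le C\sqrt D\,y_j.
\end{equation}
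(The sum over $j$ and the integral may be interchanged because $\|\cL\varphi_s(X_s)\|_{2,\QQ}$ is bounded in $s$.) We split the integral at $\sigma_{j+1}$.

For $s\in[\sigma_{j-1},\sigma_{j+1}]$, the integrand equals $\E_\QQ[Y_s^jh(X_s)\,\cL\varphi(X_\tau)]$. By~\eqref{EqnSpeed} on the interval $[s,\tau]$, this is at most $C\sqrt D\,y_j/(\tau-s)$ in absolute value. The integral of $1/(\tau-s)$ over this range is at most $\log4$.

For $s\in[\sigma_{j+1},\tau]$, we have $Y_s^j=Y^j_\tau$, which is $\cF_{\sigma_j}$-measurable. Since $\partial_s\varphi_s=-\cL\varphi_s$, It\^o's formula gives
\begin{equation*}
\E_\QQ\big[Y^j_\tau\,(h\cL\varphi_s)(X_s)\big]=\E_\QQ\big[Y^j_\tau\,\cL(h\varphi_s)(X_s)\big]-\frac d{ds}\E_\QQ\big[Y^j_\tau\,(h\varphi_s)(X_s)\big].
\end{equation*}
The derivative integrates to at most $2y_j$ in absolute value. To the first term on the right, apply~\eqref{EqnSpeed} on the interval $[\sigma_j,s]$ with the test function $h\varphi_s$. This gives the bound $C\sqrt D\,y_j/(s-\sigma_j)$, and the integral of $1/(s-\sigma_j)$ over $[\sigma_{j+1},\tau]$ is $\log2$. This proves~\eqref{EqnPiece}.
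\end{proof}

The functional $\Psi_\tau$ propagates the perturbation with the diffusion. We now correct for the fact that the algorithm propagates it with its own transitions. Let
\begin{equation*}
N_s:=-\frac1{\sqrt2}\int_0^s\nabla h(X)\cdot d\widehat B.
\end{equation*}
By Assumption~\ref{AssSamp}, the path after time $s_t$ depends on the past only through $W_t$. Hence
\begin{equation}
\label{EqnMarkov}
\E[Y\mid W_{t'}]=\E\big[\E[Y\mid W_t]\bigm|W_{t'}\big]\qquad\text{for $t\le t'$ and integrable $\cF_{s_t}$-measurable $Y$.}
\end{equation}

\begin{lemma}
\label{LemBlock}
On a short block, $\|\E[N_\tau\mid X_\tau]\|_8\le C\omega_i(1+\kappa)\sqrt D$, where the expectation and the norm are under $\PP$.
\end{lemma}

\begin{proof}
Every initial segment $[0,s_t]$ of the block is itself short. By Lemma~\ref{LemResponse} and duality, there are functions $\psi_t$, with $\psi_0=0$, such that
\begin{equation*}
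\E[\psi_t(W_t)\varphi(W_t)]=\Psi_{s_t}(\varphi)\quad\text{for all }\varphi\in C_b^\infty,\qquad\|\psi_t(W_t)\|_{16}\le C\omega_i\kappa\sqrt D.
\end{equation*}
On the $t$-th step, write $\Lambda_s:=\Lambda_{s_{t-1},s}$ and define
\begin{equation*}
\Theta_s:=\Lambda_s\Big(\psi_{t-1}(W_{t-1})-\frac1{\sqrt2}\int_{s_{t-1}}^s\Lambda_\sigma^{-1}\,\nabla h(X_\sigma)\cdot(d\widehat B_\sigma+u_\sigma\,d\sigma)\Big).
\end{equation*}
By Lemma~\ref{LemGirsanov} and~\eqref{EqnBDG}, the integral has $L^{16}$ norm at most $C\omega_iL\sqrt{\eta_t}\le C\omega_i$. Since $\|\Lambda_s\|_{27}\le2$, H\"older's inequality gives
\begin{equation}
\label{EqnTheta}
\|\Theta_s\|_{10}\le C\omega_i(1+\kappa)\sqrt D.
\end{equation}
By It\^o's formula, $d\Theta_s=dN_s-\Theta_su_s\cdot d\widehat B_s$ within the step.

Let $\varphi\in C_b^\infty$ and $\varphi_s:=Q_{s_t-s}\varphi$. By~\eqref{EqnSDE}, $d\varphi_s(X_s)=\sqrt2\,\nabla\varphi_s(X_s)\cdot(d\widehat B_s+u_s\,ds)$. In the drift of the product $\Theta_s\varphi_s(X_s)$, the two terms containing $u_s$ cancel, leaving $-(\nabla h\cdot\nabla\varphi_s)(X_s)$. The stochastic integrals in the product are square integrable by~\eqref{EqnTheta}. Therefore
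\begin{equation*}
\E[\Theta_{s_t}\varphi(W_t)]=\Psi_{s_{t-1}}(Q_{\eta_t}\varphi)-\E\int_{s_{t-1}}^{s_t}(\nabla h\cdot\nabla\varphi_s)(X_s)\,ds=\Psi_{s_t}(\varphi).
\end{equation*}
Since $\varphi$ is arbitrary,
\begin{equation*}
\psi_t(W_t)=\E[\Theta_{s_t}\mid W_t]=\E\Big[\psi_{t-1}(W_{t-1})+N_{s_t}-N_{s_{t-1}}-\int_{s_{t-1}}^{s_t}\Theta u\cdot d\widehat B\Bigm|W_t\Big].
\end{equation*}
By induction and~\eqref{EqnMarkov}, $\psi_t(W_t)=\E[N_{s_t}-\int_0^{s_t}\Theta u\cdot d\widehat B\mid W_t]$. Taking $t$ to be the last step of the block and using~\eqref{EqnBDG}, we obtain
\begin{equation*}
\|\E[N_\tau\mid X_\tau]\|_8\le\|\psi_t(W_t)\|_{16}+C\Big(\int_0^\tau\|\Theta_s\|_{10}^2\,\|u_s\|_{40}^2\,ds\Big)^{1/2}.
\end{equation*}
The lemma follows from~\eqref{EqnTheta}, Lemma~\ref{LemGirsanov}(a), and $\int_0^\tau\rho\le c_0$.
\end{proof}

\subsection{The score of the last iterate}

We return to the full interval $[0,s_T]$, with $N$ defined by the same formula.

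\begin{lemma}
\label{LemScore}
We have $\|\partial_\theta\log p_T^\theta(W_T)\|_8\le C\omega_i(1+\kappa)(1+\Delta)\sqrt D$.
\end{lemma}

\begin{proof}
Let $\zeta_t$ be the $\theta$-derivative of the logarithm of the $t$-th transition density, evaluated at $(W_{t-1},W_t)$. The transitions are Gaussian mixtures with bounded shifts, so we may differentiate under the integral sign. This gives
\begin{equation*}
\partial_\theta\log p_T^\theta(W_T)=\E\Big[\sum_{t=1}^T\zeta_t\Bigm|W_T\Big],\qquad\E[\zeta_t\mid\cF_{s_{t-1}}]=0.
\end{equation*}

We first compare $\sum_t\zeta_t$ with $N_{s_T}$. Put $H:=\partial_\theta F_t(w,z_i)|_{w=W_{t-1}}$, so that $|H|\le2L$. Let $A'$ be an independent copy of $A_t$, let $G'$ be the corresponding value of $G_t$, and let $\E'$ denote the average over $A'$ alone. Differentiating the Gaussian mixture gives
\begin{equation*}
\zeta_t=-\frac12\,\E'\Big[A_i'\,\frac{\mathcal E'}{\E'\mathcal E'}\,H\cdot\big(\xi_t+\eta_t(G'-G_t)\big)\Big],\qquad
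\mathcal E':=e^{-\xi_t\cdot(G'-G_t)/2-\eta_t|G'-G_t|^2/4}.
\end{equation*}
The noise $\xi_t$ is independent of $(H,G',G_t)$, and $\eta_tL^2\le1$. Hence, for each fixed value of $A'$, we have $\|\mathcal E'-1\|_r\le C_r\sqrt{\eta_t}L$ and $\|1/\mathcal E'\|_r\le C_r$. By the Minkowski and Jensen inequalities, $\E'\mathcal E'$ satisfies the same two bounds. Thus $\|\mathcal E'/\E'\mathcal E'-1\|_{16}\le C\sqrt{\eta_t}L$. Applying Minkowski's inequality to $\E'$, with $A_i'\ge0$ and $\E'A_i'=\omega_i$, we obtain
\begin{equation*}
\Big\|\zeta_t+\frac{\omega_i}2H\cdot\xi_t\Big\|_8\le C\omega_i\eta_tL^2.
\end{equation*}
Next, $|\xi_t-\sqrt2(\widehat B_{s_t}-\widehat B_{s_{t-1}})|\le2\eta_tL$, and on the $t$-th step
\begin{equation*}
|\omega_iH-\nabla h(X_s)|\le2\omega_i\big(\delta_t+M|X_s-W_{t-1}|\big).
\end{equation*}
By Lemma~\ref{LemGirsanov}(a) and~\eqref{EqnBDG}, the martingale differences $\zeta_t-(N_{s_t}-N_{s_{t-1}})$ therefore have $L^8$ norm at most $C\omega_i\sqrt{\eta_t\rho_{s_t}}$. Another application of~\eqref{EqnBDG} gives
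\begin{equation}
\label{EqnZeta}
\Big\|\sum_{t=1}^T\zeta_t-N_{s_T}\Big\|_8\le C\omega_i\sqrt\Delta.
\end{equation}

It remains to bound $\E[N_{s_T}\mid W_T]$. Partition the steps greedily into consecutive blocks, each of which is either a maximal short block or a single step that is not short. The integral of $\rho$ over any two adjacent blocks exceeds $c_0$, so there are at most $1+2\Delta/c_0$ blocks. Over a single step, the increment of $N$ has $L^8$ norm at most $C\omega_iL\sqrt{\eta_t}\le C\omega_i$. Over a short block, its conditional expectation given $W_T$ has $L^8$ norm at most $C\omega_i(1+\kappa)\sqrt D$, by~\eqref{EqnMarkov} and Lemma~\ref{LemBlock}. Summing over the blocks and adding~\eqref{EqnZeta} proves the lemma.
\end{proof}

\begin{lemma}
\label{LemKL}
Let $(p^\theta)_{\theta\in[0,1]}$ be positive densities, continuously differentiable in $\theta$, such that $\|\partial_\theta\log p^\theta\|_{L^8(p^\theta)}\le\epsilon\le1/2$ for all $\theta$. Then $q:=(1-\epsilon^2)p^1+\epsilon^2\nu$ satisfies
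\begin{equation*}
\KL(p^0\|q)\le C\epsilon^2+\epsilon^4\,\|\log_+(p^0/\nu)\|_{L^2(p^0)}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $\epsilon>0$. Integrating $\partial_\theta(p^\theta)^{1/r}$ over $\theta$ gives
\begin{equation*}
\big\|(p^0)^{1/r}-(p^1)^{1/r}\big\|_{L^r(dx)}\le\epsilon/r\qquad\text{for }r=2,8.
\end{equation*}
Write $\KL(p^0\|q)=\int\big(p^0\log(p^0/q)-p^0+q\big)$, and let $E:=\{p^0>2^8p^1\}$.

Off $E$, we have $p^0/q\le2^9$, so the integrand is at most $C(\sqrt{p^0}-\sqrt q)^2$. This region contributes at most $C\epsilon^2$, because
\begin{equation*}
\big\|\sqrt{p^0}-\sqrt q\big\|_{L^2(dx)}\le\epsilon/2+\|p^1-q\|_{L^1(dx)}^{1/2}\le2\epsilon.
\end{equation*}

On $E$, we have $(p^0)^{1/8}\le2\big((p^0)^{1/8}-(p^1)^{1/8}\big)$. Hence $p^0(E)\le\epsilon^8$ and $q(E)\le2\epsilon^2$. Using $q\ge\epsilon^2\nu$ and Cauchy--Schwarz, we see that $E$ contributes at most
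\begin{equation*}
\epsilon^4\|\log_+(p^0/\nu)\|_{L^2(p^0)}+2\epsilon^8\log(1/\epsilon)+2\epsilon^2.\qedhere
\end{equation*}
\end{proof}

\section{Details for the worst-case example}
\label{AppLower}

We use the following classical homogenization theorem; see Theorem~2.3, Lemma~3.2, and Proposition~2.4 of Duncan and Pavliotis~\cite{DunPav16}. Let $V_0$ be a smooth function on $\real^d$ with bounded Hessian, such that $V_0(x)\to\infty$ as $|x|\to\infty$ and $e^{-V_0}$ is integrable. Let $V_1$ be smooth and $\mathbb Z^d$-periodic. Consider the Langevin diffusion at unit temperature with potential $V_0(x)+V_1(x/\varepsilon)$ and a fixed initial law. As $\varepsilon\to0$, it converges weakly on bounded time intervals to the solution of
\begin{equation}
\label{EqnHom}
dX_s=-\mathcal M\nabla V_0(X_s)\,ds+\sqrt{2\mathcal M}\,dB_s,\qquad
v^\top\mathcal Mv=\frac{\inf_\psi\int_{[0,1]^d}|v+\nabla\psi|^2e^{-V_1}}{\int_{[0,1]^d}e^{-V_1}},
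\end{equation}
where the infimum is over periodic $\psi$. When $d=1$, we have $\mathcal M=(\int e^{V_1}\int e^{-V_1})^{-1}$, and the minimizer for $v=1$ satisfies $1+\psi'=e^{V_1}/\int e^{V_1}$.

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
\emph{Construction.} Take $\beta=\lambda=1$ and $a:=\kappa/40$, which we may assume is large. Let $d:=1$ if $n\ge a^3$, and $d:=\lfloor a\rfloor$ otherwise. Put $m:=\sqrt{a/d}\ge1$. Choose smooth functions $U_0$, $\chi$, and $\Phi$ on $\real$ as follows.
\begin{itemize}
\item $U_0$ has values in $[0,5m^2]$. Its derivative has compact support, lies in $[-m,0]$, and equals $-m$ on $[-2m,2m]$.
\item $\chi$ is a fixed nonconstant, even, $1$-periodic function with values in $[0,1]$ that vanishes on $[-1/4,1/4]$.
\item $\Phi$ is nondecreasing, $\Phi(x)\le\min\{x,31\}$, and $\Phi(x)=x$ for $x\le30$.
\end{itemize}
Let $\mu$ be uniform on $\{\pm1\}^d$, write $z^{(j)}$ for the coordinates of $z$, and let $\bar z_j$ be the sample mean of the $j$-th coordinate. With $\varphi(x):=\tanh\big(x-m(1-e^{-1})\big)$, define
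\begin{equation*}
f(w,z):=\sum_{j=1}^dU_0(w_j)+a\,\Phi\Big(\sum_{j=1}^d(2+z^{(j)})\chi(w_j/\varepsilon)\Big),\qquad
\ell(w,z):=\frac1{\sqrt d}\sum_{j=1}^dz^{(j)}\varphi(w_j).
\end{equation*}
Then $0\le f\le36a\le\kappa$, and $L$ and $M$ are finite for each $\varepsilon>0$. The loss is $1$-sub-Gaussian and $L_\mu=0$, so
\begin{equation}
\label{EqnGenLower}
\gen(\mu,\PP_{W|S})=-\frac1{\sqrt d}\sum_{j=1}^d\E\big[\bar z_j\,\varphi(W^{(j)})\big],
\end{equation}
where $W^{(j)}$ is the $j$-th coordinate of $W$.

\medskip
\emph{The effective speeds.} Given $S$, the regularized empirical objective has the form $V_0(w)+V_1(w/\varepsilon)$, with $V_0(w)=|w|^2/2+\sum_jU_0(w_j)$. The function $V_1$ is even in each coordinate, so $\mathcal M$ is diagonal. We compare $V_1$ with the separable function $\widetilde V_1(y):=a\sum_j(2+\bar z_j)\chi(y_j)$. The matrix associated with $\widetilde V_1$ has diagonal entries $\Gamma(\bar z_j)$, where
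\begin{equation*}
\Gamma(x):=\Big(\int_0^1e^{a(2+x)\chi}\int_0^1e^{-a(2+x)\chi}\Big)^{-1}.
\end{equation*}
If $d=1$, then $V_1=\widetilde V_1$. In general, $V_1=\widetilde V_1$ wherever $\sum_j\chi(y_j)\le10$, and $10a\le V_1\le\widetilde V_1$ elsewhere. Thus $0\le e^{-V_1}-e^{-\widetilde V_1}\le e^{-10a}$. For $\widetilde V_1$ and a coordinate vector $v$, both the numerator and the denominator in~\eqref{EqnHom} are at least $2^{-d}e^{-3a}$, and the minimizer satisfies $\int|v+\nabla\psi|^2\le e^{3a}$. Using this minimizer as a test function for $V_1$, and recalling that $d\le a$, we get
\begin{equation}
\label{EqnMob}
\big|\log\mathcal M_{jj}-\log\Gamma(\bar z_j)\big|\le e^{-3a}.
\end{equation}
The derivative $(\log\Gamma)'(x)$ is $-a$ times the difference between the means of $\chi$ under the weights $e^{a(2+x)\chi}$ and $e^{-a(2+x)\chi}$. This difference is at most one, and it increases with $a(2+x)$, which is at least one. Hence
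\begin{equation}
\label{EqnSlope}
-a\le(\log\Gamma)'(x)\le-ca\qquad\text{for }|x|\le1.
\end{equation}

\medskip
\emph{The limiting process.} In the limit~\eqref{EqnHom}, the $j$-th coordinate at time $s$ has the law of $Y_{\mathcal M_{jj}s}$, where
\begin{equation*}
dY_s=-\big(Y_s+U_0'(Y_s)\big)\,ds+\sqrt2\,dB_s,\qquad Y_0\sim N(0,1).
\end{equation*}
Let $g(s):=\E\varphi(Y_s)$. The Ornstein--Uhlenbeck part of the generator integrates to zero against $N(0,1)$. Differentiating the flow with respect to its starting point therefore gives
\begin{equation*}
g'(s)=\E\Big[-U_0'(Y_0)\,\varphi'(Y_s)\exp\Big(-\int_0^s\big(1+U_0''(Y_\sigma)\big)\,d\sigma\Big)\Big],
\end{equation*}
and the variable inside the expectation is nonnegative. Let $O$ solve $dO=-O\,ds+\sqrt2\,dB$ with $O_0=Y_0$. With probability at least $c$, we have $|O_s|\le1$ for all $s\le2$. On this event, $Y_s=O_s+m(1-e^{-s})\in[-2m,2m]$ for all $s\le2$. If also $|s-1|\le1/m$, then $|Y_s-m(1-e^{-1})|\le2$. It follows that $g$ is nondecreasing, and that
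\begin{equation}
\label{EqnG}
g'(s)\ge cm\qquad\text{for }|s-1|\le1/m.
\end{equation}

Take $\tau:=1/\Gamma(0)$ and $G(x):=g(\tau\Gamma(x))$. By \eqref{EqnSlope} and \eqref{EqnG}, the function $G$ is nonincreasing on $[-1,1]$, and $G'(x)\le-cam$ for $|x|\le1/(2am)$. Thus
\begin{equation*}
-x\big(G(x)-G(0)\big)\ge c\min\{amx^2,|x|\}.
\end{equation*}
We have $\E\bar z_j=0$, and the Paley--Zygmund inequality shows that $|\bar z_j|\ge1/(2\sqrt n)$ with probability at least $3/16$. Therefore
\begin{equation}
\label{EqnSignal}
-\E[\bar z_jG(\bar z_j)]\ge c\min\Big\{\frac{am}n,\frac1{\sqrt n}\Big\}.
\end{equation}
We claim that the same bound holds with $g(\tau\mathcal M_{jj})$ in place of $G(\bar z_j)$. If $d=1$, the two are equal. Otherwise $m\le2$, so the generator of $Y$ applied to $\varphi$ is bounded by $C$, and hence $|g'|\le C$. Since $\tau\Gamma(\bar z_j)\le e^a$, inequality~\eqref{EqnMob} shows that the replacement costs at most $Ce^{-2a}$. In this case $n<a^3$, so the right-hand side of~\eqref{EqnSignal} is at least $ca^{-2}$. The claim follows for large $\kappa_0$.

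For the limiting process at time $\tau$, the expression~\eqref{EqnGenLower} is therefore at least
\begin{equation*}
c\sqrt d\,\min\Big\{\frac{am}n,\frac1{\sqrt n}\Big\}=c\min\Big\{\frac{a^{3/2}}n,\sqrt{\frac dn}\Big\}\ge c\min\Big\{\frac{\kappa^{3/2}}n,\sqrt{\frac\kappa n}\Big\},
\end{equation*}
where the last step uses the choice of $d$.

\medskip
\emph{Return to SGLD.} There are finitely many data sets, and $\varphi$ is bounded and continuous. Hence, for small enough $\varepsilon$, half of this lower bound holds for the diffusion with objective $f$. Fix such an $\varepsilon$, and run SGLD with $\eta_t=\tau/T$. As $T\to\infty$, Assumption~\ref{AssStep} eventually holds and $\Delta\to0$. By Lemma~\ref{LemGirsanov}(c) and Pinsker's inequality, $W_T$ converges in total variation to the diffusion at time $\tau$. Taking $T$ large proves the bound on the generalization error. The bound on $I(S;W_T)$ then follows from Lemma~\ref{LemXuRag}.
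\end{proof}

\end{document}
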